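# Model averaging, confidence regions, and groups of five

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies confidence ellipsoids centered at the Mallows averaging estimator for nested models. The squared radius is the usual chi-square critical value less a fraction of the number of parameters saved by averaging, so the region is never larger than the least-squares ellipsoid. In the normal model with known variance, we show that coverage exceeds the nominal level at every parameter value, under an explicit condition on the group sizes, the level, and the number $K$ of coefficients. For a fixed level above one half and $K$ sufficiently large, the usual ellipsoid can be recentered if regressors enter in groups of five. Groups of four, which suffice for risk reduction, lead to undercoverage. With groups of size about $\sqrt K$, the expected squared radius exceeds the risk of the best nested average by at most $O(\sqrt K)$. The coverage guarantee holds asymptotically for nonnormal regressions, uniformly in the coefficients. Our sufficient condition is conservative: at the 95% level it requires $K$ to be above about 120.

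**Keywords.** Averaging, confidence sets, shrinkage, Stein's method.

**JEL classification.** C12, C13.

## 1. Introduction

Averaging over nested regressions can improve on least squares whatever the true coefficients. Hansen (2014) showed that under homoskedasticity the Mallows averaging estimator has smaller asymptotic risk than unrestricted least squares, provided that regressors enter in groups of at least four. He left inference as an open problem. The estimator is biased, its distribution is not normal, and both features depend on local parameters that cannot be consistently estimated. It is therefore not evident that lower risk can be turned into a better confidence statement.

This paper shows that it can when there are many coefficients. We take the usual $1-\alpha$ ellipsoid for the $K$ coefficients and move its center to the averaging estimator. We then replace the chi-square critical value $c$ by
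$$c-\kappa(K-\widehat K),$$
where $\widehat K$ is the weighted average dimension of the submodels and $\kappa\ge0$ is a constant. We have three results for the normal model with known variance.

First, coverage exceeds $1-\alpha$ at every parameter value if $\kappa\le 1-4/\underline k-10\lambda$. Here $\underline k$ is the smallest size of an optional group, and $\lambda$ is an explicit function of $(K,\alpha)$ that is $O(K^{-1/2})$ for fixed $\alpha$. The number of groups is unrestricted, and their order need not be correct.

Second, this condition is nearly necessary. If the last group has $k_M$ regressors, valid coverage requires $\kappa\le(c/K)(1-4/k_M)$. When $c>K+2$, a last group of exactly four leads to undercoverage even with $\kappa=0$. For large $K$, the rule of four for risk thus becomes a rule of five for inference.

Third, the region adapts to the signal. For large $K$ and groups of size about $\sqrt K$, its expected squared radius is at most the risk of the best infeasible nested average plus $O(\sqrt K)$. The least-squares ellipsoid has squared radius of order $K$.

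The coverage guarantee extends to asymptotically normal estimators with a consistent covariance estimate. Under heteroskedasticity, the submodel estimates and weights must then be computed in the Wald metric.

The main limitation is that the first result needs $\lambda<1/10$. It therefore does not cover regressions with a few dozen coefficients. Some restriction linking the level to the problem is unavoidable, since no estimator improves on a standard normal vector at all radii simultaneously (Brown and Hwang (1989)). Our regions are also joint regions. For a single coefficient the usual interval is admissible (Kabaila, Giri, and Leeb (2010)).

The closest earlier work is that of Hwang and Casella (1982, 1984), who proved that recentering at a suitable positive-part James–Stein estimator raises coverage. Casella and Hwang (1987) extended this to shrinkage toward a subspace. Regions of reduced volume were studied by Casella and Hwang (1983), Shinozaki (1989), Tseng and Brown (1997), Samworth (2005), and Efron (2006). The exact coverage results in this literature concern a single shrinkage target and rest on rotational symmetry. They correspond to averaging two models. With more models the symmetry is lost, and the groups interact through the weight constraints.

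A second literature builds adaptive confidence balls from risk estimates, following a suggestion of Stein (1981). Beran and Dümbgen (1998) treat monotone shrinkage, which includes nested averaging, and obtain valid coverage as the dimension tends to infinity. See also Li (1989), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Bellec and Zhang (2021). These constructions adapt, but they are not shown to dominate the usual region. To our knowledge, ours is the first region centered at a multimodel averaging estimator that provably does both.

Within model averaging, Hjort and Claeskens (2003) and Liu (2015) give bias-corrected intervals, which are asymptotically equivalent to the unrestricted ones. Zhang and Liu (2019) simulate the limit law under fixed-parameter asymptotics. Zhang, Ullah, and Zhao (2016) and Peng (2023) develop the connection with Stein shrinkage for point estimation.

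Our proof combines Gaussian integration by parts with the Stein equation of the chi-square law. This combination is familiar from distributional approximation (Nourdin and Peccati (2009)), where it bounds an error in absolute value. We choose the vector field so that the error has a sign at every sample point.

Sections 2–4 define the estimator and the region. Section 5 computes the coverage probability, and Section 6 gives the conditions on the groups. Section 7 bounds the radius, Section 8 treats asymptotic coverage, and Section 9 concludes. Proofs are in the Appendix.

## 2. Regression model and estimation

The model is $y_i=\mathbf x_i'\beta+e_i$ with $E(\mathbf x_ie_i)=0$ and $\beta\in\mathbb R^K$. The regressors are divided into $M\ge2$ ordered groups of sizes $k_1,\dots,k_M$. Submodel $m$ keeps the first $K_m=k_1+\dots+k_m$ regressors. The first group is always included and may be empty. Set
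$$\underline k=\min_{m\ge2}k_m,\qquad \overline k=\max_{m\ge2}k_m .$$

Let $\widehat\beta$ be the unrestricted least-squares estimator, and let $\widehat V$ estimate the covariance matrix of $\sqrt n(\widehat\beta-\beta)$. Write $\|b\|_n^2=n\,b'\widehat V^{-1}b$. Let $\widehat\beta_m$ minimize $\|b-\widehat\beta\|_n$ over submodel $m$. For $w$ in the unit simplex, set $\widehat\beta(w)=\sum_mw_m\widehat\beta_m$. The selected weights $\widehat w$ minimize
$$\|\widehat\beta(w)-\widehat\beta\|_n^2+2\sum_{m=1}^Mw_mK_m, \tag{1}$$
and the averaging estimator is $\widehat\beta_A=\widehat\beta(\widehat w)$.

If $\widehat V=s^2(\mathbf X'\mathbf X/n)^{-1}$, then $\widehat\beta_m$ is least squares in submodel $m$, and (1) is an increasing affine function of the Mallows criterion. In that case $\widehat\beta_A$ is exactly the estimator of Hansen (2007, 2014).

## 3. Confidence regions

Let $P$ and $p$ be the distribution function and density of $\chi^2_K$, and define $c$ by $P(c)=1-\alpha$. For $\kappa\ge0$, set
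$$\widehat K=\sum_m\widehat w_mK_m,\qquad \widehat r^{\,2}=c-\kappa(K-\widehat K),\qquad \mathcal C_\kappa=\{b:\|b-\widehat\beta_A\|_n^2\le\widehat r^{\,2}\}. \tag{2}$$

The region $\mathcal C_0$ is the usual ellipsoid with a new center. For $\kappa>0$ it has the same shape and a smaller radius in every sample. The event $\beta\in\mathcal C_\kappa$ is the same as simultaneous coverage of all linear combinations $\ell'\beta$ by the intervals
$$\ell'\widehat\beta_A\pm\widehat r\,(\ell'\widehat V\ell/n)^{1/2}.$$
Each of these is shorter than the corresponding chi-square Scheffé interval by the factor $\widehat r/\sqrt c$.

## 4. Cumulative weights

Write $\widehat V^{-1}=\widehat C'\widehat C$, where $\widehat C$ is the upper triangular Cholesky factor. Set
$$Y=\sqrt n\,\widehat C\widehat\beta,\qquad \theta=\sqrt n\,\widehat C\beta,\qquad Z=Y-\theta,$$
and partition these vectors by groups. In these coordinates, submodel $m$ keeps $Y_1,\dots,Y_m$ and sets the other groups to zero.

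As in Hansen (2014), we use cumulative weights. Let $a_m=w_1+\dots+w_{m-1}$ be the weight on the models that omit group $m$, so that $0=a_1\le a_2\le\dots\le a_M\le1$. The average multiplies $Y_m$ by $1-a_m$, and (1) equals
$$2K+\sum_m\big(a_m^2\|Y_m\|^2-2k_ma_m\big). \tag{3}$$

Minimizing (3) is an isotonic regression problem, a fact also used by Beran and Dümbgen (1998) and Chen, Klusowski, and Tan (2023). For a set $B$ of groups, let $y_B$ be the corresponding subvector of $y\in\mathbb R^K$, and let $k_B$ be its dimension. For $m\ge2$ define
$$\tau_m^2(y)=\min_{2\le i\le m}\ \max_{m\le j\le M}\frac{\|y_{[i,j]}\|^2}{k_{[i,j]}},\qquad a_m(y)=\frac1{\max\{1,\tau_m^2(y)\}}. \tag{4}$$
Set $a_1(y)=0$ and $g(y)=(a_m(y)y_m)_{m\le M}$. We call the level sets of $m\mapsto\tau_m(y)$ *blocks*, and write $a_B$ for the common weight on block $B$. Group 1 belongs to no block.

**Lemma 1.**

(a) *The weights $a_m(Y)$ minimize (3), uniquely if no $Y_m$ with $m\ge2$ is zero. On each block, $\tau_m^2=\|y_B\|^2/k_B$.*

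(b) *Each $a_m$ is Lipschitz, $g$ is 1-Lipschitz, and $\|g\|^2\le K$. For $y$ in an open set of full measure, the blocks are locally constant, and on each block either $a_B=k_B/\|y_B\|^2<1$ or $a_B\equiv1$ near $y$.*

(c) *Suppose that $\|y_{m^*}\|\to\infty$ for some $m^*\ge2$, while the later groups stay bounded. Then $a_m\to0$ and $g_m\to0$ for $m\le m^*$. The later weights eventually equal those of the problem in which groups $1,\dots,m^*$ are merged into the first group.*

We use (4) as the definition of the weights when the minimizer is not unique. Set $x=Z-g(Y)$. Since $K-\widehat K=\sum_mk_ma_m$, the event $\beta\in\mathcal C_\kappa$ is the event $L\le c$, where
$$L=\|x\|^2+\kappa\sum_mk_ma_m(Y). \tag{5}$$

**Assumption 1.** *$Z\sim N(0,I_K)$ and $\theta$ is nonrandom.*

Assumption 1 holds exactly, given the regressors, when the errors are i.i.d. normal and $\widehat V=\sigma^2(\mathbf X'\mathbf X/n)^{-1}$ with $\sigma^2$ known. It also describes the limit in Hansen's local asymptotic framework.

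## 5. Coverage probability

For $t\ge0$ define
$$f(t)=\frac{P(\min\{t,c\})-(1-\alpha)P(t)}{2t\,p(t)},\qquad \psi(t)=\frac12\int_0^\infty e^{-s/2}f(t+s)\,ds,$$
with $f(0)=\alpha/K$. Also define
$$\lambda=\max\left\{\frac{c-K}{2c}+\frac{p(c)}{1-\alpha},\ \ \frac{p(c)}{\alpha}-\frac{c-K}{2c}\right\}. \tag{6}$$
Throughout, $f'$ denotes the right derivative of $f$.

**Lemma 2.** *The functions $f$ and $\psi$ are positive, bounded, and Lipschitz, and*
$$2tf'(t)+(K-t)f(t)=1(t<c)-(1-\alpha),\qquad 2\psi'=\psi-f,\qquad |f'|\le\lambda f. \tag{7}$$
*If $\lambda<1/2$, then $(1+2\lambda)^{-1}\le\psi/f\le(1-2\lambda)^{-1}$. For fixed $\alpha$, $\lambda=O(K^{-1/2})$.*

The next result is a counterpart, for coverage, of Stein's formula for risk. Set
$$u=f'(L)/f(L),\qquad q=\psi(L)/f(L),\qquad d=q-1.$$
Fix a constant $\mu\ge0$. For a block $B$, write $k=k_B$, $a=a_B$, and $b=1+\mu a$. If $a<1$, decompose $x_B=\xi\,Y_B/\|Y_B\|+x_\perp$ with $x_\perp$ orthogonal to $Y_B$, and define
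$$\Phi_B=A_0+A_1\|x_\perp\|^2+A_2\xi^2+A_3\sqrt{ka}\,\xi, \tag{8}$$
where
$$\begin{aligned}
A_0&=b\,(k-2-2q-\kappa kad)-\mu k-2\mu aq-(1-2u)\kappa k,\\
A_1&=\mu+2u\,(1-\mu(1-a)),\\
A_2&=\mu-2u\,(1+\mu(1+a)),\\
A_3&=2\mu/k+b\,(d+2\kappa u).
\end{aligned}$$
If $a=1$, define
$$\Phi_B=k-(1-2u)\kappa k+bq\,(k-\|g_B\|^2)+(\mu+2u)\|x_B\|^2-bd\,g_B'x_B. \tag{9}$$

**Theorem 1.** *Under Assumption 1, for all $\theta$, $\kappa\ge0$, and $\mu\ge0$,*
$$\Pr(L<c)=1-\alpha+E\Big[f(L)\sum_Ba_B\Phi_B\Big]. \tag{10}$$

To interpret (10), note that $u$ and $d$ are $O(K^{-1/2})$. Setting $u=d=\mu=0$ in (8) leaves $k-4-\kappa k$. The term $k-4$ is the one that appears in the risk calculation, and $\kappa k$ is the cost of the smaller radius.

We cannot simply discard the other terms, since $x$ is unbounded. The role of $\mu$ is to control them. It does not affect the left side of (10), and a suitable value makes the quadratic part of $\Phi_B$ positive definite.

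## 6. Regressor groups

**Assumption 2.** $0\le\kappa\le1-4/\underline k-10\lambda$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\theta\in\mathbb R^K$,*
$$\Pr(\beta\in\mathcal C_\kappa)\ \ge\ \Pr(L<c)\ \ge\ 1-\alpha+\frac\lambda{10}E\big[f(L)(K-\widehat K)\big]\ >\ 1-\alpha.$$

When $\kappa>0$, the region therefore has both a smaller volume in every sample and a higher coverage probability at every parameter value than the least-squares ellipsoid. It is never empty, because (6) gives $c\ge K(1-2\lambda)>\kappa K$.

Table 1 shows when Assumption 2 can be met.

**Table 1.** Assumption 2 at $\alpha=0.05$.

| $K$ | 150 | 200 | 500 | 1000 | 4000 |
|---|---|---|---|---|---|
| $\lambda$ (rounded) | 0.088 | 0.078 | 0.051 | 0.037 | 0.019 |
| Smallest permitted $\underline k$ | 34 | 18 | 9 | 7 | 5 |

The constant 10 is not optimal. The term $4/\underline k$, however, cannot be improved.

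**Theorem 3.** *Let Assumption 1 hold, with any $K$, $\alpha$, and $\kappa\ge0$. Suppose that either*

(a) *$\kappa>(c/K)(1-4/k_M)$, or*

(b) *$k_M=4$ and $c>K+2$.*

*Then $\Pr(\beta\in\mathcal C_\kappa)<1-\alpha$ for some $\theta$.*

Condition (a) always holds when $k_M\le3$. In particular, recentering at the ungrouped Mallows estimator is never valid. When the last group is a smallest group, the bounds on $\kappa$ in Assumption 2 and Theorem 3(a) differ by $O(K^{-1/2})$.

For two models and $\kappa=0$, part (a) is the known large-signal necessary condition for James–Stein recentering (Hwang and Casella (1984)). Part (b) settles the boundary case. The shortfall that we exhibit there is small, of order $\|\theta_M\|^{-4}$.

**Corollary 1.** *Fix $\alpha<1/2$. There is a $K_0(\alpha)$ such that the following holds under Assumption 1 whenever $K\ge K_0(\alpha)$. If $k_m\ge5$ for all $m\ge2$, then $\mathcal C_0$ has coverage above $1-\alpha$ for all $\theta$. If $k_M\le4$, then it has coverage below $1-\alpha$ for some $\theta$.*

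The corollary follows because $\lambda\le1/50$ and $c>K+2$ for large $K$.

## 7. Radius

As a benchmark, consider all nested submodels that contain the first group, adding one regressor at a time. The smallest risk of a fixed-weight average of these models is
$$R^\circ(\theta)=\min_\omega\sum_{i=1}^K\big[(1-\omega_i)^2+\omega_i^2\theta_{(i)}^2\big].$$
Here $\theta_{(i)}$ is the $i$th coordinate of $\theta$, and the minimum is over $0\le\omega_1\le\dots\le\omega_K\le1$ with $\omega_i=0$ for $i\le k_1$. On this scale, least squares has risk $K$.

**Theorem 4.** *Let Assumption 1 hold, and let $\kappa=1-4/\underline k-10\lambda\ge0$. Then for all $\theta$,*
$$E\,\widehat r^{\,2}\le R^\circ(\theta)+\overline k+\frac{4K}{\underline k}+(c-K)+10\lambda K+2\sqrt{2K}.$$
*In particular, fix $\alpha$ and suppose that $\sqrt K\le k_m\le2\sqrt K$ for $m\ge2$. Then for all sufficiently large $K$, Assumption 2 holds with this $\kappa$, and $E\,\widehat r^{\,2}\le R^\circ(\theta)+C_\alpha\sqrt K$, where $C_\alpha$ depends only on $\alpha$.*

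The order $\sqrt K$ cannot be reduced. Li (1989) showed that a confidence ball with uniform coverage cannot have squared radius $o_p(\sqrt K)$ even at $\theta=0$, and $R^\circ(0)=0$ when $k_1=0$.

If $R^\circ(\theta)=o(K)$, the simultaneous intervals of Section 3 are a vanishing fraction of the length of Scheffé's. For every other $\theta$ they remain valid and shorter.

## 8. Asymptotic coverage and heteroskedasticity

We now hold $K$ and the groups fixed and let $n\to\infty$.

**Assumption 3.** *Along a sequence of true values $\beta_n$, we have $\sqrt n(\widehat\beta-\beta_n)\to_dN(0,V)$ and $\widehat V\to_pV>0$.*

**Theorem 5.** *Under Assumptions 2 and 3,*
$$\liminf_{n\to\infty}\Pr(\beta_n\in\mathcal C_\kappa)\ge1-\alpha.$$
*The inequality is strict if groups $2,\dots,M$ of $\sqrt n\beta_n$ converge.*

The sequence $\beta_n$ need not be local to zero. Consider i.i.d. sampling from a fixed law of $(\mathbf x_i,e_i)$ with finite fourth moments, and let $\widehat V$ be consistent for a nonsingular $V$. The law of $(\widehat\beta-\beta,\widehat V)$ does not depend on $\beta$ for the usual residual-based covariance estimators. Theorem 5 then gives
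$$\liminf_{n\to\infty}\ \inf_{\beta\in\mathbb R^K}\Pr(\beta\in\mathcal C_\kappa)\ge1-\alpha.$$

Under homoskedasticity, this applies to the Mallows estimator itself. Under heteroskedasticity, we take $\widehat V$ to be the sandwich estimator. The $\widehat\beta_m$ are then efficient minimum distance estimators, and $\mathcal C_\kappa$ improves on the robust Wald ellipsoid with no bound on the variance ratio. The proof does not use the form of $\widehat\beta$, so it also applies to generalized method of moments estimators that satisfy Assumption 3.

## 9. Conclusion

With enough coefficients and suitably grouped regressors, nested Mallows averaging improves joint inference as well as point estimation. The resulting ellipsoid needs only the averaging weights and a chi-square table.

Two questions remain. Our sufficient condition does not reach small $K$, and we do not know the exact group size required there. The exact results also assume a known variance, so a finite-sample version for the $F$ ellipsoid would need a further argument.

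## Appendix

**Proof of Lemma 1.** We use three standard properties of weighted isotonic regression (Robertson, Wright, and Dykstra (1988, Chapter 1)). The solution is the max–min of weighted interval averages. On each level set it equals the weighted average over that set. A constant upper bound is imposed by truncating the solution.

(a) Up to a constant, (3) is $\sum_{m\ge2}\|Y_m\|^2(a_m-k_m/\|Y_m\|^2)^2$. The weighted average over an interval $I$ is $k_I/\|Y_I\|^2$, which gives (4). The case of a zero $Y_m$ follows by continuity. The sequence $\tau_m^2$ is the decreasing regression of $\|y_m\|^2/k_m$ with weights $k_m$, which gives the block formula.

(b) Each $\tau_m$ is a min–max of seminorms and hence Lipschitz, and so is $a_m$. Consider the set on which the ratios $\|y_I\|^2/k_I$ are nonzero, distinct for distinct intervals, and different from 1. It is open and has full measure. On it, the ordering of these ratios and the number 1 is locally constant, and therefore so are the blocks.

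If $a=a_B<1$, then with $k=k_B$ and $e=y_B/\|y_B\|$,
$$g_B=\sqrt{ka}\,e,\qquad Dg_B=a(I-2ee'),\qquad \nabla a=-2a\,g_B/k. \tag{11}$$
If $a=1$, then $g_B=y_B$, $Dg_B=I$, and $\|g_B\|^2\le k$. Thus $\|g\|^2\le K$ and $\|Dg\|\le1$ almost everywhere. Since $g$ is locally Lipschitz, it is 1-Lipschitz.

(c) Every interval containing $m^*$ has a diverging ratio. For $m\le m^*$, taking $j=M$ in (4) shows that $\tau_m\to\infty$. For $m>m^*$, the minimum in (4) is eventually attained at some $i>m^*$, and $\tau_m$ stays bounded. The blocks within $\{2,\dots,m^*\}$ therefore satisfy $\|g_B\|^2=k_Ba_B\to0$. ∎

**Proof of Lemma 2.** The first equation in (7) follows from $(2tp)'=(K-t)p$, and the second by differentiation. A change of variables gives
$$f(t)=\frac\alpha2\int_0^1s^{K/2-1}e^{t(1-s)/2}ds\quad(t\le c),\qquad f(t)=\frac{1-\alpha}2\int_1^\infty s^{K/2-1}e^{t(1-s)/2}ds\quad(t\ge c).$$
Thus $f$ is increasing and log-convex on $[0,c]$, and decreasing and log-convex on $[c,\infty)$. It is therefore bounded, and $|f'/f|$ is at most the larger of its two one-sided limits at $c$.

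Since $f(c)=\alpha(1-\alpha)/(2cp(c))$, the differential equation shows that these limits are the two entries in (6). Hence $|f'|\le\lambda f$. It follows that $e^{-\lambda s}\le f(t+s)/f(t)\le e^{\lambda s}$, which gives the bounds on $\psi/f$.

Finally, the entries in (6) are positive and sum to $p(c)/(\alpha(1-\alpha))$, and $\sup p=O(K^{-1/2})$. ∎

**Proof of Theorem 1.** Regard all quantities as functions of $z$, with $y=\theta+z$. Define a vector field $v$ by
$$v_m=(1+\mu a_m)\big(f(L)\,x_m-\psi(L)\,g_m\big),\qquad m=1,\dots,M.$$
By Lemmas 1 and 2, $v$ is locally Lipschitz, and $v$ and its derivative grow at most polynomially. Stein's lemma (Stein (1981)) gives $E[\operatorname{div}v-Z'v]=0$. Combining this with (7),
$$\Pr(L<c)-(1-\alpha)=E\big[Kf+(2f'-f)L-\operatorname{div}v+Z'v\big], \tag{12}$$
where $f$, $f'$, and $\psi$ are evaluated at $L$. The chain rule may be used with our convention for $f'(c)$, because $\nabla L=0$ and $\nabla(f\circ L)=0$ almost everywhere on $\{L=c\}$.

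By (5), the integrand in (12) is the sum, over group 1 and the blocks, of
$$T_B=k_Bf+(2f'-f)\big(\|x_B\|^2+\kappa k_Ba_B\big)-\operatorname{div}_Bv_B+z_B'v_B .$$
We evaluate $T_B$ on the set of full measure in Lemma 1(b).

*Group 1.* Here $v_1=fz_1$ and $\nabla_1L=2z_1$, so $T_1=0$.

*A block with $a<1$.* Set $\gamma=\sqrt{ka}$. By (11),
$$\operatorname{div}_Bg_B=(k-2)a,\qquad \nabla_BL=2\big[(1-a)x_\perp+(1+a)\xi e-\kappa a\gamma e\big].$$
Using $2\psi'/f=d$, we find
$$\begin{aligned}
\frac{\operatorname{div}_Bv_B}{f}={}&b\big[k-(k-2)a(1+q)\big]-\frac{2\mu a}{k}\gamma\xi+2\mu a^2q\\
&+2bu\big[(1-a)\|x_\perp\|^2+(1+a)\xi^2-\kappa a\gamma\xi\big]-bd\big[(1+a)\gamma\xi-\kappa ka^2\big].
\end{aligned}$$
Since $z_B=x_B+g_B$,
$$\frac{z_B'v_B}{f}=b\big[\|x_\perp\|^2+\xi^2-d\gamma\xi-qka\big].$$
The coefficients in $T_B/f$ are therefore
$$\begin{aligned}
1:\quad& k-(1-2u)\kappa ka-b[k-(k-2)a(1+q)]-2\mu a^2q-bd\kappa ka^2-bqka=aA_0,\\
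\|x_\perp\|^2:\quad& 2u-1-2bu(1-a)+b=aA_1,\\
\xi^2:\quad& 2u-1-2bu(1+a)+b=aA_2,\\
\gamma\xi:\quad& 2\mu a/k+2bu\kappa a+bd(1+a)-bd=aA_3 .
\end{aligned}$$
Thus $T_B=fa\Phi_B$.

*A block with $a=1$.* Locally $x_B=-\theta_B$ and $a$ are constant, so $\nabla_BL=0$. Hence $\operatorname{div}_Bv_B=-bqkf$ and
$$z_B'v_B=bf\big(\|x_B\|^2-d\,g_B'x_B-q\|g_B\|^2\big).$$
This gives $T_B=f\Phi_B$ with $\Phi_B$ as in (9). ∎

**Proof of Theorem 2.** Take $\mu=4\lambda$ in Theorem 1. We show that $\Phi_B\ge\lambda k_B/10$ for every block. This suffices, since $\sum_Bk_Ba_B=K-\widehat K>0$.

Set $s=1-10\lambda$ and $\delta=1/k_B$. Assumption 2 gives $0<\kappa+4\delta\le s<1$, so $\lambda<1/10$. By Lemma 2, $|u|\le\lambda$ and $|d|\le2\lambda/(1-2\lambda)$. Consequently $b\le1.4$, and
$$q\le1+2.5\lambda=1.25-0.25s=:\bar q,\qquad \frac{b|d|}\lambda\le\frac{2+8\lambda}{1-2\lambda}\le2+15\lambda=3.5-1.5s=:D .$$

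*A block with $a=1$.* We have $\|g_B\|^2\le k$ and $\mu+2u\ge2\lambda$. Minimizing (9) over $x_B$ gives
$$\Phi_B/k\ge1-\kappa-2\lambda-\lambda D^2/8\ge6\lambda .$$

*A block with $a<1$.* The coefficients in (8) satisfy
$$A_1\ge2\lambda,\qquad A_2\ge\lambda(2-16\lambda)=\lambda(0.4+1.6s),\qquad |A_3|\le\lambda(8\delta+D+2.8\kappa)\le\lambda(3.5+1.3s).$$
Minimizing over $\xi$ gives $\Phi_B/k\ge A_0/k-aA_3^2/(4A_2)$. Moreover,
$$\frac{A_3^2}{4A_2\lambda}\le\frac{(3.5+1.3s)^2}{1.6+6.4s}\le7.7-4.8s .$$
The last inequality holds at $s=0$ and $s=1$, and hence between them by convexity.

Expanding $A_0$ with $q=1+d$ and $b=1+\mu a$,
$$A_0/k=(1-4\delta-\kappa)-\mu(1-a)-4\delta\mu a-2\delta bd-\kappa abd-2\delta\mu aq+2\kappa u .$$
Since $1-4\delta-\kappa\ge10\lambda$, we obtain $\Phi_B/k\ge\lambda(10-H(a))$, where
$$H(a)=4(1-a)+2\delta D+2\kappa+a\big(16\delta+8\delta\bar q+\kappa D+7.7-4.8s\big).$$

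The function $H$ is affine, so it suffices to check its endpoints. First, $H(0)\le4+2s\le6$. Second, $4+2\bar q+D/2=8.25-1.25s\ge D+2$, and so
$$\begin{aligned}
H(1)&=4\delta\,(4+2\bar q+D/2)+\kappa(D+2)+7.7-4.8s\\
&\le s(8.25-1.25s)+7.7-4.8s\ \le\ 9.9 .
\end{aligned}$$
The final step uses that the quadratic is increasing on $[0,1]$. Thus $\Phi_B\ge\lambda k/10$. ∎

**Proof of Theorem 3.** If $M>2$, let $\|\theta_{M-1}\|\to\infty$. By Lemma 1(c), $L$ converges almost surely to its value in the two-model problem whose second group is group $M$. The upper limit of $\Pr(L\le c)$ is at most the coverage in that problem. We may therefore assume that $M=2$.

Write $k=k_2$ and $a=a_2$. Set $\theta_2=e/r$ with $\|e\|=1$, and let $r\downarrow0$.

*Step 1: existence of an expansion.* On $\|z\|\le2r^{-1/2}$ and for small $r$,
$$g_2=kr\,\frac{e+rz_2}{\|e+rz_2\|^2},\qquad a=kr^2\big(1+O(r^{1/2})\big). \tag{13}$$
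By the implicit function theorem, $z=x+r\Gamma(r,rx)$ with $\Gamma$ smooth near the origin. Let $\phi$ be the standard normal density. Since $g$ is bounded, the density of $x$ on $\|x\|\le r^{-1/2}$ is $\phi(x)\Psi(r,rx)$, where
$$\Psi(r,\chi)=\exp\big(-\chi'\Gamma-r^2\|\Gamma\|^2/2\big)\det\big(I+r^2D_\chi\Gamma\big)$$
is smooth near the origin.

Expand $\Psi(r,rx)$ to fourth order in $r$. The coefficients are polynomials in $x$, and the remainder is $O(r^5(1+\|x\|)^5)$. The region $\|x\|>r^{-1/2}$ has mass smaller than any power of $r$. Hence there are finite signed measures $\nu_i$ on $[0,\infty)$ such that, in total variation,
$$\text{law of }\|x\|^2=\chi_K^2+\sum_{i=1}^4r^i\nu_i+O(r^5). \tag{14}$$

*Step 2: the coefficients.* We identify the $\nu_i$ by their Laplace transforms. For $t>0$, set $\eta=1/(1+2t)$ and $\varepsilon=\eta-1\in(-1,0)$. Then
$$\|z\|^2+2t\|z-g\|^2=\|z+\varepsilon g\|^2/\eta-\varepsilon\|g\|^2 .$$
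Because $g$ is 1-Lipschitz, $z\mapsto\zeta=z+\varepsilon g$ is a bi-Lipschitz bijection. Changing variables gives
$$Ee^{-t\|x\|^2}=\eta^{K/2}\,E\left[\frac{e^{\varepsilon\|g\|^2/2}}{\det(I+\varepsilon Dg)}\right],$$
where on the right $\zeta\sim N(0,\eta I)$.

The ratio is bounded. By (11), outside an event of probability smaller than any power of $r$, it equals
$$e^{\varepsilon ka/2}(1+\varepsilon a)^{-(k-1)}(1-\varepsilon a)^{-1}.$$
This is $1+\varepsilon(2-k/2)a+O(a^2)$ in general, and $1+2\varepsilon^2a^2+O(a^3)$ when $k=4$.

Let $P_j$ and $p_j$ be the distribution function and density of $\chi_j^2$. Its Laplace transform is $\eta^{j/2}$. Also $P_j-P_{j+2}=2p_{j+2}$ and $p_{j+2}(t)=tp_j(t)/j$. Using (13) and comparing with (14), we find $\nu_1=0$ and
$$\nu_2[0,t]=k(2-k/2)(P_{K+2}-P_K)(t)=k(k-4)\,t\,p(t)/K .$$
When $k=4$, we find $\nu_1=\nu_2=\nu_3=0$ and
$$\nu_4[0,c]=32\,(P_{K+4}-2P_{K+2}+P_K)(c)=64\,p_{K+2}(c)\Big(1-\frac c{K+2}\Big). \tag{15}$$

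*Step 3: conclusion.* By (13), $L=\|x\|^2+\kappa k^2r^2(1+O(r^{1/2}))$ outside a negligible event. Therefore
$$\Pr(L\le c)=1-\alpha+r^2k^2p(c)\Big[\frac cK\Big(1-\frac4k\Big)-\kappa\Big]+o(r^2).$$
This proves (a), and also (b) when $\kappa>0$. If $k=4$ and $\kappa=0$, the coverage is $1-\alpha+r^4\nu_4[0,c]+O(r^5)$, and (15) is negative when $c>K+2$. ∎

**Proof of Theorem 4.** Let $R^*$ be the smallest risk of a fixed-weight average of the $M$ grouped models. Let
$$G=\max_a\sum_m\big(2k_ma_m-a_m^2\|Y_m\|^2\big),$$
where the maximum is over admissible cumulative weights. For fixed $a$, the expectation of the sum is $K$ minus the risk of that average. Hence $EG\ge K-R^*$.

By Lemma 1(a), $a_B^2\|Y_B\|^2=k_Ba_B$ on blocks with $a_B<1$. Thus
$$G=K-\widehat K+\sum_{m:\,a_m=1}\big(k_m-\|Y_m\|^2\big).$$
The last sum runs over a terminal set of groups, so it is at most the largest terminal partial sum, including the empty one. The $\|Y_m\|^2$ are independent and stochastically at least $\chi^2_{k_m}$. Doob's inequality bounds the expectation of this maximum by $2\sqrt{2K}$. Therefore $E\widehat K\le R^*+2\sqrt{2K}$.

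Next, let $\omega$ attain $R^\circ$. For $m\ge2$, set $a_m$ equal to the value of $\omega$ at the first coordinate of group $m$, and set $a_{M+1}=1$. Replacing $\omega$ by $a$ does not increase the squared bias. It increases the variance by at most
$$\sum_{m\ge2}k_m\big[(1-a_m)^2-(1-a_{m+1})^2\big]\le\overline k.$$
So $R^*\le R^\circ+\overline k$.

The bound now follows from $\widehat r^{\,2}=(c-K)+(1-\kappa)K+\kappa\widehat K$. The final claim uses $c-K=O(\sqrt K)$ and $\lambda=O(K^{-1/2})$. ∎

**Proof of Theorem 5.** Take a subsequence along which the coverage converges to its lower limit. Passing to a further subsequence, we may assume that each of groups $2,\dots,M$ of $\sqrt n\beta_n$ either converges or diverges in norm. Let $m^*$ be the last diverging group, with $m^*=1$ if there is none.

By Assumption 3, $Z\to_dN(0,I_K)$, and $\widehat C$ converges in probability to a nonsingular upper triangular matrix. By Skorokhod's representation, we may take both convergences to be almost sure. Triangularity implies that $\theta_m$ converges to a constant for each $m>m^*$, and that $\|\theta_{m^*}\|\to\infty$ if $m^*\ge2$.

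By Lemma 1(b) and (c), $L$ converges almost surely to a limit $L_\infty$. This limit is the statistic (5) of a problem that satisfies Assumption 1, with groups $1,\dots,m^*$ merged. The lower limit of the coverage is thus at least $\Pr(L_\infty<c)$.

If $m^*=M$, then $L_\infty\sim\chi^2_K$, and this probability is $1-\alpha$. If $m^*<M$, the merged problem has the same $K$ and no smaller $\underline k$. Theorem 2 then shows that the probability exceeds $1-\alpha$. ∎
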